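# Bayesian Optimization of Deep Function Networks with Polynomially Many Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of evaluations needed to optimize a large function network, that is, a directed acyclic graph of expensive functions whose intermediate outputs are observed. Existing guarantees grow exponentially with the depth of the network, and in the worst case this is unavoidable. We show that it is avoidable under the Gaussian process prior on which Bayesian optimization of such networks is built. For every multistage network of bounded width in which each node depends on a recent decision, expected regret $\epsilon$ is achieved with a number of evaluations polynomial in $1/\epsilon$ and in the size of the network. We assume neither stability nor controllability, and the network is noise-free. The same conclusion holds on arbitrary graphs of bounded in-degree when each node has a decision of its own. The proofs show that, at little cost in expected value, an optimal solution can be replaced by one that leaves room to correct errors as they arise. Finally, we prove that the complexity can be exponential under the same prior if intermediate outputs are hidden, or if all decisions are made at the first stage.

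## 1 Introduction

We study Bayesian optimization (BO) of function networks, introduced by Astudillo and Frazier (2021). Expensive functions sit at the nodes of a directed acyclic graph, each has an independent Gaussian process (GP) prior, and an evaluation reveals the output of every node. Astudillo and Frazier proved that their expected improvement method, EI-FN, is consistent, and they observed large gains on small networks. They left open both convergence rates and scaling to hundreds of nodes. We address a question that underlies the two: can *any* method optimize a large network with polynomially many evaluations?

As a running example, take a production line with $K$ stages. Stage $k$ receives a setting $x_k$ and the previous output $y_{k-1}$, and it produces $y_k=f_k(x_k,y_{k-1})$. Profit is a known function of all settings and outputs. Each $f_k$ has only two arguments and is easy to learn to moderate accuracy. However, an error at the first stage may be multiplied by the slope of every later stage. Predicting the line may therefore require exponentially accurate models, and these take exponentially many evaluations to learn when the functions have finite smoothness. Known regret bounds reflect this: they contain a Lipschitz constant raised to the depth. Li and Scarlett (2024) showed that such a factor is necessary in the worst case.

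In this paper, we show that the exponential dependence disappears on average under the prior, for two broad classes of networks.

- **Multistage networks (Theorem 1).** Suppose that the network has bounded width and every node depends on a recent decision. Then $(N/\epsilon)^{O(1)}$ evaluations give expected regret $\epsilon$, where $N$ is the number of decisions and nodes. The wiring is otherwise arbitrary, and one decision per stage is enough however many outputs the stage has. For additive objectives, the computation is polynomial too.
- **Arbitrary graphs (Theorem 2).** Suppose that each node has at most $d$ inputs, one of which is a decision of its own. Then $O((N/\epsilon)^{O(d)})$ evaluations suffice. More generally, the role of depth is taken over by the longest path of nodes lacking such a decision.

The reason can be seen in the example. Since $y_{k-1}$ is observed, an error in it can be cancelled by adjusting $x_k$, provided that $x_k$ has room to move. The difficulty is that optimal solutions often leave no room. The best $x_k$ may lie on the boundary, or may maximize $f_k(\cdot,y_{k-1})$. Backing away from it changes $y_k$, and this change is itself amplified downstream. We therefore perturb the *network*, in such a way that the same downstream trajectory is obtained with room to spare. The perturbed network is nearly as likely under the prior as the original. Doing this one piece at a time, we find that the losses add up along the network and do not multiply.

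We also show that recent decisions and intermediate outputs are both needed. Two parallel chains driven by a single scalar decision require exponentially many evaluations under the prior (Theorem 3). So does the production line if only the objective is observed (Proposition 2).

## 2 Related Work

Function networks generalize the composite objectives of Astudillo and Frazier (2019). Regret bounds for them have been proved by Kusakawa et al. (2022), Sussex et al. (2023), Xu et al. (2023), and Li and Scarlett (2024). These works assume that each node has bounded norm in a reproducing kernel Hilbert space, and several allow noise. Their bounds contain products of Lipschitz constants along paths. For a chain of $m$ nodes with Lipschitz constant $\Lambda$, Li and Scarlett obtain a factor $2^m\Lambda^{m-1}$ in the upper bound and $(c\Lambda)^{m-1}$ in a lower bound for all algorithms. Supplying more decisions does not help in the worst case, since a node may ignore them. To our knowledge, no earlier result gives a polynomial dependence on depth when errors are amplified, or an exponential lower bound in depth under the GP prior.

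The same obstacle appears in model-based reinforcement learning, where it leads to bounds exponential in the horizon (Curi et al., 2020). Polynomial bounds follow from Gaussian transition noise (Kakade et al., 2020) or from an assumed Lipschitz bound on the value functions (Osband and Van Roy, 2014). We have neither. Our prior is a deep GP, whose behavior at large depth is studied by Dunlop et al. (2018) and Kozdoba and Mannor (2026).

We draw on several older ideas.

- That random perturbations keep an optimum away from the edge of feasibility is a theme of smoothed analysis (Spielman and Teng, 2004), and especially of the feasibility gaps of Beier and Vöcking (2006).
- Following an unstable trajectory by small corrections goes back to Ott et al. (1990). Our use of disjoint paths comes from structural controllability (Lin, 1974; Poljak, 1990).
- Our algorithm is an optimistic elimination scheme in the style of R-max (Brafman and Tennenholtz, 2002).
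- Our main lower bound combines the energy method with a revealment argument in the spirit of Schramm and Steif (2010).

## 3 Problem Setting

We list decisions and nodes together. A network has $N$ *variables*, indexed by $1,\dots,N$. Each is either a *decision*, with values in $[0,1]$, or a *node*. Node $k$ reads a nonempty set $P(k)\subseteq\{1,\dots,k-1\}$ of inputs, and the graph has an edge from each of them to $k$. Let $d=\max_k|P(k)|$. Given the vector $x$ of decisions, the variables take the values

$$z_k(x)=\begin{cases}x_k&\text{if $k$ is a decision,}\\ f_k\big(z_{P(k)}(x)\big)&\text{if $k$ is a node.}\end{cases}$$

The objective is $g(x)=\ell(z(x))$, where the *leaf* $\ell:\mathbb R^N\to[0,1]$ is known and 1-Lipschitz. For vectors, $|\cdot|$ denotes the maximum norm, and Lipschitz constants refer to this norm. After truncation and rescaling, this covers the output of a last node, a sum of stage losses, and a squared error against fixed data.

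The functions $f_k$ are independent centered GPs with covariance $\kappa_\nu(L\|u-u'\|_2)$. Here $\kappa_\nu$ is the unit-variance Matérn kernel, $\nu>1$, and $L>0$ is the inverse length scale. No upper bound on $L$ is imposed, so errors may be strongly amplified.

A policy knows the graph, the leaf, and the prior. It chooses points $x$ adaptively, possibly at random, and observes $z(x)$ without noise. It cannot set the inputs of a node directly. Let $g^*=\max_x g(x)$, and let $g_n^*$ be the best value found within $n$ evaluations. We measure performance by

$$r_n=\mathbb E\,[g^*-g_n^*].$$

## 4 Polynomial Query Complexity under the Prior

We first give an algorithm and a deterministic guarantee for it (§4.1). We then state our results for multistage networks (§4.2) and arbitrary graphs (§4.3).

### 4.1 Planning and Tracking

The algorithm has four parameters: an accuracy $\epsilon$ and positive integers $b$, $R$, and $1/\gamma$. Let $\mathbb G=\gamma\mathbb Z\cap[-R,R]$.

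A *plan* partitions $\{1,\dots,N\}$ into blocks of at most $b$ consecutive variables, and assigns to each variable $k$ a closed interval $Q_k$. Each interval has endpoints in $\mathbb G$ and length at most $\epsilon$. The intervals of decisions lie in $[0,1]$. The *score* of the plan is the value of $\ell$ at the vector of midpoints.

For a block $B$, let $\partial B$ be the set of variables outside $B$ that are read by nodes in $B$. A *step* consists of $B$ and the intervals of the variables in $B\cup\partial B$. A *setting* of the step gives each decision $k\in B$ a value in $Q_k\cap\mathbb G$. If $B$ contains no decision, there is one, empty, setting. The step is *sound* if, for all values of $\partial B$ in their intervals, some setting puts every node of $B$ in its interval. A plan is sound if all of its steps are.

> **Algorithm 1.** Start with an empty blacklist.
> 1. Choose a plan of highest score with no blacklisted step. Stop if there is none.
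> 2. Go through its blocks in order. For each block, evaluate the network at every setting, with earlier decisions at their accepted values and later decisions at 0. Accept a setting that puts all nodes of the block in their intervals. If there is none, blacklist the step and return to line 1.
> 3. Stop once all blocks have been accepted.

**Proposition 1.** *Algorithm 1 makes at most $2bN^2|\mathbb G|^{b(2d+3)}$ evaluations. If a sound plan and a vector $\bar z$ satisfy $\bar z_k\in Q_k$ for all $k$, then the algorithm evaluates a point $x$ with $g(x)\ge\ell(\bar z)-\epsilon$.*

The proof is in Appendix A. What remains is to show that near-optimal sound plans exist with a mesh $\gamma$ that is only polynomially small.

### 4.2 Networks of Bounded Span

**Definition 1.** A network has *span* $w$ if its variables are listed so that, for every node $k$:

1. all inputs of $k$ are among the $w$ variables preceding $k$;
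2. one of these $w$ variables is a decision from which a directed path leads to $k$.

The production line has span 2. More generally, suppose that each stage has $q$ decisions and $p$ nodes, and that each node reads at least one decision of its stage and any nodes of the previous stage. This network has span $2p+q$, whatever the number of stages. The manufacturing, robotics, and epidemic networks of Astudillo and Frazier (2021) are wired in this way.

**Theorem 1.** *For all $\nu>1$, $L>0$, and $w\ge1$, there is a constant $C$ with the following property. For every network of span $w$, every leaf, and every $\epsilon\in(0,1/2)$, Algorithm 1 with suitable parameters satisfies*

$$r_n\le\epsilon\qquad\text{for all } n\ge (N/\epsilon)^C.$$

*If $\ell$ is a sum of terms that each depend on at most $w$ consecutive variables, the algorithm needs at most $(N/\epsilon)^C$ arithmetic operations and evaluations of these terms.*

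The proof, in Appendix C, has three parts. First, any long enough segment of the network contains a separator whose nodes are linked to fresh decisions by disjoint paths. Second, with probability bounded below, the functions in the segment allow these decisions to steer the separator. Such segments occur at least once in every $O(\log(N/\epsilon))$ variables, so errors grow only polynomially between them. Third, keeping all the steering decisions $\delta$ away from the boundary costs only $O(N\sqrt\delta)$ in expected optimal value. The exponent $C$ depends on the probability in the second part and can be very large.

### 4.3 Arbitrary Graphs with Private Decisions

A decision is *private* to node $k$ if $k$ is the only node that reads it. The leaf may depend on it too. A node is *actuated* if it has a private decision. Let $\lambda$ be the largest number of nodes on a directed path that consists only of nodes that are not actuated.

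**Theorem 2.** *There are an absolute constant $c_0$ and a constant $C=C(\nu,L,d)$ with the following property. For every network, every leaf, and every $\epsilon\in(0,1/2)$, Algorithm 1 with suitable parameters satisfies*

$$r_n\le\epsilon\qquad\text{for all } n\ge\Big[\frac{CN}{\epsilon}\Big(C\log\frac N\epsilon\Big)^{\lambda}\Big]^{c_0d}.$$

When $\lambda$ is bounded, this is polynomial for every depth and width, with an exponent that does not depend on the prior. It applies in particular to the noise-free version, with scalar variables, of the soft-intervention model of Sussex et al. (2023). The proof is in Appendix D. It uses little of the prior: two Gaussian coefficients per node, added to arbitrary bounded Lipschitz functions, are enough (Remark D.1).

## 5 Lower Bounds under the Prior

### 5.1 Without Recent Decisions

The *two-chain network* has one decision $x$ and $4T$ nodes:

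$$y_{i,0}=x,\qquad y_{i,t}=f_{i,t}(y_{i,t-1}),\qquad i=1,2,\quad t=1,\dots,2T.$$

It satisfies the first condition of Definition 1 with $w=2$, but not the second.

**Theorem 3.** *For every $\nu>1$ there is $L_0$ such that, for every $L\ge L_0$, there are $\epsilon_0>0$ and $T_0$ with the following property. For each $T\ge T_0$, the two-chain network has a leaf, given by an average of functions of single nodes, for which every policy satisfies*

$$r_n\ge\epsilon_0\qquad\text{for all } n\le L^{T/(5\nu)}.$$

The proof is in Appendix E.

### 5.2 Without Intermediate Outputs

**Proposition 2.** *For all $\nu>1$ and $L>0$ there is $\mu>0$ with the following property. The production line with $K$ stages has a leaf for which every policy that observes only $g(x)$ satisfies $r_n\ge\mu/2-ne^{-K\mu^2/8}$.*

The proof is in Appendix F.

### 5.3 Discussion

Theorem 3 shows that the second condition of Definition 1 cannot be dropped. It also shows that an exponential dependence on $\lambda$ is needed in Theorem 2. The hard problem is one-dimensional, and every node in it has a single input. If one new decision per stage is fed to both chains, the network has span 3, and Theorem 1 applies. Thus a network with many decisions can be exponentially easier than a network with one.

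In Proposition 2 the policy knows the graph and may use the exact posterior. The exponential gap with Theorems 1 and 2 is therefore due to the intermediate observations themselves, and not to better modeling of the objective.

## 6 Conclusion

We showed that, under the GP prior, deep function networks can be optimized with polynomially many evaluations when decisions enter throughout the network and intermediate outputs are observed. Removing either feature can make the complexity exponential. The upper bounds hold in particular for the Bayes-optimal policy.

These results have limitations. Algorithm 1 establishes what is possible, but its exponents are far too large for practical use. We make no claim about EI-FN itself. Our conditions on the graph are sufficient, and they do not classify every graph. It would be valuable to know whether the exponent in Theorem 1 can be made independent of the length scale, and whether a practical acquisition function can exploit the same tracking mechanism.

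## A Proof of Proposition 1

There are at most $Nb\,|\mathbb G|^{2b(d+1)}$ steps. Every round but the last blacklists a new one, and a round uses at most $N|\mathbb G|^b$ evaluations. This gives the first claim.

When a step is blacklisted, the earlier blocks have been accepted, so the variables in $\partial B$ lie in their intervals. Since no setting worked, the step is not sound. Hence a sound plan is never excluded. If one exists, the algorithm ends by completing a plan of at least the same score, which is at least $\ell(\bar z)-\epsilon/2$. In the last accepted evaluation, every variable lies in its interval. The objective there is within $\epsilon/2$ of the score. ∎

To construct plans below, we give each variable a *center* $\bar z_k$ and a *radius* $\tau_k\ge\gamma$. We then take $Q_k$ to be the smallest interval with endpoints in $\gamma\mathbb Z$ that contains $[\bar z_k-\tau_k,\bar z_k+\tau_k]$, intersected with $[0,1]$ for a decision. All points of $Q_k$ are within $2\tau_k$ of $\bar z_k$.

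## B Auxiliary Results on the Prior

We use the following standard facts about a Matérn GP $f$ on $\mathbb R^{d'}$ with $\nu>1$ (Adler and Taylor, 2007; Bogachev, 1998; Kanagawa et al., 2018).

- **(P1)** Its paths are continuously differentiable. The maximum of $|f|+\|\nabla f\|_1$ over a unit cube has Gaussian tails.
- **(P2)** Its Cameron–Martin space $\mathcal H$ is the Sobolev space $H^{\nu+d'/2}(\mathbb R^{d'})$, with an equivalent norm. So $\mathcal H$ contains all smooth compactly supported functions. Consequently, on a compact box, $f$ lies in any given $C^1$-neighborhood of any smooth function with positive probability.
- **(P3)** For $e\in\mathcal H$, the laws of $f$ and $f+e$ are within $\|e\|_{\mathcal H}$ in total variation. If $\|e\|_{\mathcal H}=1$, then $f=\xi e+f^\perp$, where $\xi$ is standard normal and independent of $f^\perp$. This holds for every centered Gaussian measure, including the joint law of all nodes.
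- **(P4)** The function $\kappa_\nu$ is positive and decreasing, decays exponentially, and satisfies $1-\kappa_\nu(r)\ge c\min\{1,r^2\}$ for some $c>0$. Hence $(1-\kappa_\nu(r)^2)^{-1/2}\le1+C/r$.

**Lemma B.1.** *For each node $k$ there is a random variable $W_k\ge1$, determined by $f_k$, with $\mathbb Ee^{W_k}\le C(\nu,L,d)$ and*

$$|f_k(u)|+\|\nabla f_k(u)\|_1\le W_k+\log(1+|u|)\qquad\text{for all }u.$$

*Proof.* For $j\in\mathbb Z^{P(k)}$, let $X_j$ be the maximum of the left side over $j+[0,1]^{P(k)}$. Put $a_j=\log\max\{1,|j|\}$ and $W_k=\max\{1,\sup_j(X_j-a_j)\}$. The inequality holds because $|j|\le1+|u|$ on that cube. By (P1) and stationarity, $\mathbb P(W_k>t)\le\sum_jCe^{-c(t+a_j)^2}\le C'e^{-ct^2}$ for $t\ge1$. ∎

The next lemma converts a perturbation of the network into a comparison of expected optimal values. The direction of the perturbation may depend on the realized network.

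**Lemma B.2.** *Let $f$ be a centered Gaussian element, and let $e_1,\dots,e_J$ have Cameron–Martin norm at most $\beta$. Let $U$ and $U'$ be measurable functions of $f$ with values in $[0,1]$. Let $s\in(0,1]$ and $\zeta\ge0$. Suppose that for every $f$ there is an index $j$ such that*

$$U'(f+\theta e_j)\ge U(f)-\zeta\qquad\text{for all }\theta\in[s,2\sqrt s\,].$$

*Then $\mathbb EU'\ge\mathbb EU-\zeta-J(1+2\beta)\sqrt s$.*

*Proof.* Let $M=\lceil s^{-1/2}\rceil$, so that $Ms\le2\sqrt s$. Fix $t\in[0,1]$. Let $A_j$ be the set of $f$ such that $U(f)>t$, $U'(f)\le t-\zeta$, and the displayed inequality holds with index $j$ for $\theta=s,2s,\dots,Ms$.

If $f\in A_j$ and $q\in\{1,\dots,M\}$, then $U'(f+qse_j)>t-\zeta$, so $f+qse_j\notin A_j$. The $M$ translates $A_j+qse_j$ are therefore pairwise disjoint. By (P3), each has probability at least $\mathbb P(A_j)-Ms\beta$. Thus $\mathbb P(A_j)\le1/M+Ms\beta\le(1+2\beta)\sqrt s$, and

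$$\mathbb P(U>t)\le\mathbb P(U'+\zeta>t)+J(1+2\beta)\sqrt s.$$

Integrate over $t\in[0,1]$. ∎

## C Proof of Theorem 1

Constants in this section depend only on $\nu$, $L$, and $w$. Let $b=2w^2+3w$. Divide the list of variables into consecutive *segments* $B_1,B_2,\dots$ of length $b$. The last may be shorter, and those of length $b$ are called *full*. The *entry* of a segment consists of the $w$ variables before it, and is empty for $B_1$. Its *exit* consists of its last $w$ variables. Later nodes read a segment only through its exit.

**Lemma C.1.** *Every full segment $B$ contains a set $\mathcal S$ of at most $w$ variables such that:*

*(a) the values on the exit are determined by the values on $\mathcal S$ and the functions at the nodes of $B\setminus\mathcal S$;*

*(b) the nodes in $\mathcal S$ are the endpoints of vertex-disjoint directed paths in $B$ that start at decisions and contain no other element of $\mathcal S$.*

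*Proof.* Let $\mathcal S\subseteq B$ be a smallest set meeting every directed path from a decision in $B$ to the exit, including one-vertex paths. The exit is such a set, so $|\mathcal S|\le w$. By Menger's theorem, there are $|\mathcal S|$ vertex-disjoint paths of this kind. Each contains exactly one element of $\mathcal S$. Their initial portions give (b).

We claim that $\mathcal S$ also meets every path from the entry to the exit. The set $B\setminus\mathcal S$ has at least $2w(w+1)$ elements, arranged in at most $w+1$ runs. So it contains an interval $G$ of $2w$ consecutive indices. An edge raises the index by at most $w$, so any path from the entry to the exit visits a node $k$ among the last $w$ indices of $G$. By Definition 1, $k$ is reached from a decision in $G$, along a path that stays in $G$ and hence avoids $\mathcal S$. Continue from $k$ along the original path. The result joins a decision in $B$ to the exit, so it meets $\mathcal S$. It must do so on the original path, which proves the claim.

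Now trace inputs backward from an exit variable, stopping at elements of $\mathcal S$. We never leave $B$ and never reach a decision outside $\mathcal S$. This gives (a). ∎

We next bound the size of the variables and the growth of errors. Put $W_k=1$ for decisions, $M_0=0$, and

$$M_i=\max_x\max_{k\in B_i}|z_k(x)|,\qquad \overline W_i=2+2\max_{k\in B_i}W_k,\qquad \Lambda_i=\overline W_i+M_{i-1}+M_i.$$

By Lemma B.1, every node function in $B_i$ is $\Lambda_i$-Lipschitz on the box $\{|u|\le\max(M_{i-1},M_i)+1\}$.

**Lemma C.2.** *There is $C_1\ge1$ such that, for every integer $m\ge1$, the following holds with probability at least $1-Ne^{-m}$. We have $M_i\le2C_1m$ for all $i$. Moreover, over every run of at most $m$ consecutive segments,*

$$\sum_iM_{i-1}\le6C_1m,\qquad\prod_i(2\Lambda_i)^b\le e^{13bC_1m}.$$

*Proof.* Lemma B.1 and the inequality $\log(1+s)\le\log3+s/3$ give $M_i\le\max_{k\in B_i}W_k+\log3+(M_{i-1}+M_i)/3$. Hence

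$$M_i\le\overline W_i+M_{i-1}/2.$$

The $\overline W_i$ are independent and $\mathbb Ee^{\overline W_i/2}\le C$. By a Chernoff bound and a union bound, for large $C_1$ and with probability at least $1-Ne^{-m}$, every run of at most $m$ segments has $\sum_i\overline W_i\le C_1m$.

On this event, the recursion gives $M_i\le2C_1m$. Summing it over a run $j+1,\dots,j'$ gives $\sum_{i=j}^{j'}M_i\le2M_j+2C_1m\le6C_1m$. Therefore $\sum_i\Lambda_i\le13C_1m$ over the run. The last claim follows from $2\Lambda_i\le e^{\Lambda_i}$. ∎

Set $\rho=12C_1$. For each full segment $B$, fix a set $\mathcal S$ and paths as in Lemma C.1. Let $r\le w$ be the number of nodes in $\mathcal S$. Call the starting points of the $r$ paths the *steering decisions*, and denote their values by $v\in[0,1]^r$.

Define reference functions $f_k^\circ$ on $B$ as follows. A node on one of the paths copies its predecessor on that path, and every other node outputs 0. Call $B$ *regular* if all of its nodes satisfy

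$$|f_k-f_k^\circ|+\|\nabla f_k-\nabla f_k^\circ\|_1\le\frac1{24b}\qquad\text{on }[-\rho-1,\rho+1]^{P(k)}.$$

By (P2) and independence, this has probability at least a constant $p_0\in(0,1)$.

To analyze a regular segment, add offsets $t\in[-\frac14,\frac14]^r$ to the outputs of the nodes in $\mathcal S$. Let $y$ collect the non-steering decisions of $B$, in $[0,1]$, and the entry values, in $[-\rho-1,\rho+1]$. The variables of $B$ are then functions of $(v,y,t)$.

**Lemma C.3.** *Let $B$ be regular. Then all inputs of its nodes stay in $[-\rho-1,\rho+1]$, and every variable of $B$ is 3-Lipschitz in $(v,y,t)$. Moreover:*

*(a) Let $\varsigma_j=1$ if $v_j\le1/2$ and $\varsigma_j=-1$ otherwise, and let $0<\theta\le1/4$. There is $v'\in[\theta/2,1-\theta/2]^r$ with $|v'-v|\le3\theta/2$ such that $(v',y,-\theta\varsigma)$ and $(v,y,0)$ give the same exit values.*

*(b) Let $v\in[\omega,1-\omega]^r$, and let $y'$ differ from $y$ only in the entry values, by at most $\omega$. There is $v'$ with $|v'-v|\le\omega$ such that $(v',y',0)$ and $(v,y,0)$ give the same exit values.*

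*Proof.* With the reference functions, the nodes of $\mathcal S$ take the values $v+t$. Every variable of $B$ then lies in $[-1/4,5/4]$ and has a gradient of $\ell_1$-norm at most 2.

Now use the true functions and proceed along $B$. By the chain rule and induction, each node adds at most $1/(24b)$ to the largest deviation from the reference values, and at most $3/(24b)$ to the largest $\ell_1$-deviation of the gradients. So values deviate by at most $1/24$ and gradients by at most $1/8$. This proves the first assertions. It also shows that the nodes of $\mathcal S$ take the values $v+t+\Psi(v,y,t)$, where $\Psi$ is $\frac18$-Lipschitz.

In both (a) and (b), the decisions in $\mathcal S$ are unchanged. By Lemma C.1(a), it suffices to find a fixed point of the contraction

$$v'\mapsto v-t+\Psi(v,y,0)-\Psi(v',y',t).$$

For (a), take $y'=y$ and $t=-\theta\varsigma$. The cube of radius $\theta/2$ around $v+\theta\varsigma$ lies in $[\theta/2,1-\theta/2]^r$. It is mapped into itself, because the two $\Psi$ terms differ there by at most $3\theta/16$. For (b), take $t=0$. The cube of radius $\omega$ around $v$ is mapped into itself, because these terms differ by at most $\omega/8$. ∎

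Say that $x$ has *margin* $\delta$ at a full segment $B$ if at least one of the following holds: $B$ is not regular; some entry value of $B$ at $x$ has absolute value at least $\rho$; or the steering decisions of $B$ lie in $[\delta,1-\delta]$. Let $V$ be the maximum of $g$ over the points with margin $\delta$ at every full segment.

**Lemma C.4.** *For $0<\delta\le1/128$, we have $\mathbb E[g^*-V]\le CN\sqrt\delta$.*

*Proof.* Let $V_i(f)$ be the maximum of $g$ over the points with margin $\delta$ at $B_1,\dots,B_i$, so that $V_0=g^*$. The feasible set is compact and contains $(\frac12,\dots,\frac12)$. Once we fix which segments are regular, $V_i$ is upper semicontinuous in $f$, so it is measurable.

We apply Lemma B.2 with $U=V_{i-1}$, $U'=V_i$, and $s=2\delta$. The directions are 0 and one direction $e_\varsigma$ for each $\varsigma\in\{-1,1\}^r$. At the $j$th node of the set $\mathcal S$ of $B_i$, the direction $e_\varsigma$ is $-\varsigma_j$ times a fixed smooth compactly supported function that equals 1 on the box $\{|u|\le\rho+1\}$. It is zero at all other nodes. By (P2), the number and the norms of these directions are bounded by a constant.

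Fix $f$, and let $x$ attain $V_{i-1}(f)$. If $x$ has margin $\delta$ at $B_i$, the direction 0 works. Otherwise, $B_i$ is regular and its entry values are less than $\rho$ in absolute value. Take $\varsigma$ as in Lemma C.3(a), and let $\theta\in[s,2\sqrt s\,]$, so that $\theta\le1/4$. Passing from $f$ to $f+\theta e_\varsigma$ adds the offsets $-\theta\varsigma$. Replace the steering decisions of $B_i$ by the vector $v'$ of that lemma.

The exit of $B_i$ is unchanged, and hence so is every variable outside $B_i$. The margins at earlier segments are thus preserved. The new point has margin $\delta$ at $B_i$ because $\theta/2\ge\delta$. The variables of $B_i$ move by at most $9\theta/2$. Consequently,

$$V_i(f+\theta e_\varsigma)\ge V_{i-1}(f)-9\sqrt s.$$

Lemma B.2 gives $\mathbb EV_i\ge\mathbb EV_{i-1}-C\sqrt\delta$. Sum over $i$. ∎

*Proof of Theorem 1.* It suffices to achieve regret $3\epsilon$. Choose $\delta=c(\epsilon/N)^2$, with $c$ small enough that $\mathbb E[g^*-V]\le\epsilon$.

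*Checkpoints.* Call a full segment $B_i$ *calm* if $M_{i-1}<\rho$, and call it a *checkpoint* if it is calm and regular. Calmness is determined by earlier segments, and regularity is independent of them. So a given run of $m$ full segments contains at least $m/2$ calm segments but no checkpoint with probability at most $(1-p_0)^{m/2}$. On the event of Lemma C.2, every such run does contain at least $m/2$ calm segments.

Take $m=\lceil C\log(N/\epsilon)\rceil$ with $C$ large. Then, with probability at least $1-\epsilon$, the conclusions of Lemma C.2 hold and every run of segments without a checkpoint has length at most $m$. We work on this event.

*The plan.* Put $A=e^{13bC_1m}$ and $R=\lceil2C_1m\rceil+1$. Let $1/\gamma$ be the least integer such that

$$\omega:=6\gamma A\le\min\{\delta,\epsilon/16\}.$$

Let $\bar x$ attain $V$, and use the centers $\bar z=z(\bar x)$. Make each checkpoint a block, and make every other variable a block by itself. Assign the radii as follows:

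- $3\gamma$ to the exit variables of a checkpoint, and $4\omega$ to its other variables;
- $\gamma$ to a decision outside the checkpoints;
- $\tau_k=2\Lambda_i\max_{j\in P(k)}\tau_j$ to a node $k$ in a segment $B_i$ that is not a checkpoint.

Nodes of the last kind read checkpoints only through their exits. Lemma C.2 therefore bounds their radii by $3\gamma A=\omega/2$. All intervals have length at most $16\omega\le\epsilon$ and lie in $[-R,R]$, so this is a plan.

*Soundness.* A step consisting of a single decision is trivially sound. A step consisting of a single node is sound by the Lipschitz bound $\Lambda_i$.

Now consider a checkpoint. Any entry values in their intervals are within $\omega$ of their centers. Since the segment is calm and regular, the steering decisions of $\bar x$ lie in $[\delta,1-\delta]\subseteq[\omega,1-\omega]$. Keep the other decisions at their centers and apply Lemma C.3(b). This puts the exit variables exactly at their centers, and all other variables of the block within $3\omega$ of theirs. Rounding the decisions to the grid moves every variable by at most $3\gamma\le\omega$. The step is therefore sound.

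By Proposition 1, the algorithm finds a value of at least $V-\epsilon$ on the event considered. Its expected regret is thus at most $3\epsilon$. Since $d\le w$ and $|\mathbb G|\le(N/\epsilon)^C$, it makes polynomially many evaluations.

*Computation.* Form a directed acyclic graph whose vertices record a position in the list and the intervals of the last $w$ variables. Its edges are the ways of appending a block. This graph has polynomial size, plans are paths in it, and blacklisting a step deletes edges. If $\ell$ is a sum as in the statement, the score is additive along edges. Line 1 of the algorithm is then a longest-path computation. ∎

## D Proof of Theorem 2

Constants in this section depend only on $\nu$, $L$, and $d$. It suffices to achieve regret $4\epsilon$. Select one private decision $p(k)$ for each actuated node $k$, and list it immediately before $k$. Write $f_k(v;z)$ for the value of $f_k$ when this decision equals $v$ and the other inputs are taken from $z$.

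By Lemma B.1, there is an integer $R$ with $2\le R\le C\log(N/\epsilon)$ such that, with probability at least $1-\epsilon$,

$$|f_k(u)|+\|\nabla f_k(u)\|_1\le R-1\qquad\text{for all nodes $k$ and all }|u|\le R.$$

Call this event $\mathcal E$. Let $\eta=1/\lceil16/\epsilon\rceil$, and let $\delta\in(0,\eta]$ be chosen below. Say that $z$ is *bracketed* at an actuated node $k$ if there are $v^-,v^+\in[0,1]$, both within $3\eta$ of $z_{p(k)}$, with

$$f_k(v^-;z)\le z_k-\delta,\qquad f_k(v^+;z)\ge z_k+\delta.$$

Let $S$ be a set of actuated nodes. Consider the vectors $z\in[-R+1,R-1]^N$ that have decisions in $[0,1]$, are bracketed at every node in $S$, and satisfy $z_k=f_k(z_{P(k)})$ at all other nodes. Let $V_S$ be the maximum of $\ell$ over these vectors, or 0 if there are none. The constraints are closed, so $V_S$ is upper semicontinuous in $f$. On $\mathcal E$ we have $V_\emptyset=g^*$.

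**Lemma D.1.** *If $k\notin S$ is actuated, then $\mathbb EV_{S\cup\{k\}}\ge\mathbb EV_S-CR^d\eta^{-3/2}\sqrt\delta$.*

*Proof.* We perturb only $f_k$. For each $a\in\eta\mathbb Z\cap[0,1]$ and each sign, take the direction $\pm(v-a)$, where $v$ is the private decision. Multiply it by a smooth cutoff that equals 1 when $v\in[0,1]$ and the other inputs are in $[-R,R]$. There are at most $4/\eta$ such directions. By (P2), they can be taken to have norm at most $CR^d$.

Fix $f$. If no vector is feasible for $V_S(f)$, any direction works in Lemma B.2. Otherwise, let $z$ attain $V_S(f)$ and put $v_0=z_{p(k)}$. Choose $v_1\in[0,1]$ with $|v_1-v_0|=3\eta$. Choose $a\in\eta\mathbb Z$ between $v_0$ and $v_1$, at distance at least $\eta$ from both. Since $f_k(v_0;z)=z_k$, we can label $v_0$ and $v_1$ as $v^-$ and $v^+$ so that

$$f_k(v^-;z)\le z_k\le f_k(v^+;z).$$

One of the two directions $e$ associated with $a$ is at most $-\eta$ at $v^-$ and at least $\eta$ at $v^+$. For every $\theta\ge\delta/\eta$, the same vector $z$ is then bracketed at $k$ for the function $f_k+\theta e$. No other constraint involves $f_k$, so $V_{S\cup\{k\}}(f+\theta e)\ge V_S(f)$. Apply Lemma B.2 with $s=\delta/\eta$ and $\zeta=0$. ∎

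*Proof of Theorem 2.* Let $V=V_S$, where $S$ is the set of all actuated nodes. Take $\delta=c\epsilon^5N^{-2}R^{-2d}$ with $c$ small. Adding the nodes to $S$ one at a time, Lemma D.1 gives $\mathbb EV\ge\mathbb Eg^*-2\epsilon$.

Let $b=2$, and let $1/\gamma$ be the least integer such that $\omega:=R(2R)^\lambda\gamma\le\delta/(2R)$. Suppose that $\mathcal E$ holds and $V>0$, and let $\bar z$ attain $V$. Use $\bar z$ as the vector of centers. Make each pair $\{p(k),k\}$ a block, and make every other variable a block by itself. Assign the radii as follows:

- $4\eta$ to the selected private decisions, and $\gamma$ to all other decisions;
- $R\gamma$ to the actuated nodes;
- $\tau_k=2R\max_{j\in P(k)}\tau_j$ to every other node $k$.

Apart from those of the selected decisions, all radii are at most $\omega$, by the definition of $\lambda$. All intervals have length at most $\epsilon$ and lie in $[-R,R]$.

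Steps with a single variable are sound because the node functions are $R$-Lipschitz. Now let $k$ be actuated, and let its other inputs lie in their intervals. They are within $2\omega$ of their centers, so the outputs at $v^-$ and $v^+$ change by at most $2R\omega\le\delta$. By the intermediate value theorem, some $v$ between $v^-$ and $v^+$ gives exactly the output $\bar z_k$. After rounding to the grid, the decision is within $4\eta$ of its center and the output is within $R\gamma$ of $\bar z_k$. The plan is therefore sound.

By Proposition 1, the algorithm finds a value of at least $V-\epsilon$ on $\mathcal E$. This is trivially true when $V=0$. Its expected regret is thus at most $4\epsilon$. It makes at most $4N^2|\mathbb G|^{4d+6}$ evaluations, and $|\mathbb G|\le C(N/\epsilon)^6(2R)^\lambda$. ∎

**Remark D.1.** Suppose that all nodes are actuated, and replace the prior by $f_k=\bar f_k+\sigma(\xi_k+\xi_k'x_{p(k)})$. Here the $\bar f_k$ are arbitrary fixed unknown functions, bounded by 1 and $\Lambda$-Lipschitz with $\Lambda\ge1$. The $\xi_k,\xi_k'$ are independent standard normals, and $\sigma\in(0,1]$. Adding $\pm(v-a)$ to $f_k$ translates $(\xi_k,\xi_k')$ by at most $2/\sigma$ in Euclidean norm. The proof above therefore applies with $\beta=2/\sigma$ and $R=\lceil\Lambda+C\log(N/\epsilon)\rceil$. It gives expected regret $\epsilon$ after $(N\Lambda/(\sigma\epsilon))^{O(d)}$ evaluations.

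## E Proof of Theorem 3

In this section, $C$ and $c$ depend only on $\nu$, while $C_L$ may also depend on $L$. None of them depends on $T$. We take $L$ large in terms of $\nu$. Set

$$\alpha=\frac1{60\nu},\qquad\sigma=L^{-1+\alpha},\qquad a=1-\frac\alpha2,\qquad\psi(\Delta)=\Big(\frac\sigma{|\Delta|}\Big)^a,$$

and note that $L^{-a}=\sigma L^{-\alpha/2}$. Call the $2T$ nodes with $t>T$ *scored*. The leaf is

$$\ell=\frac1{2T}\sum_{i=1}^2\sum_{t=T+1}^{2T}\phi(y_{i,t}),\qquad\phi(y)=\min\{\sigma,(2\sigma-|y|)^+\}.$$

Let $p$ be the probability that a standard normal variable lies in $[-\sigma,\sigma]$, so that $p\ge\sigma/2$. We first describe how one node acts on two inputs.

**Lemma E.1.** *Let $f$ be a node function and $u\ne u'$. Put $Y=f(u)$, $Y'=f(u')$, $\psi_0=\psi(u-u')$, and $\psi_1=\psi(Y-Y')$. Then:*

*(a) $\mathbb E\psi_1\le C(1+L^{-a}\psi_0)$;*

*(b) $\mathbb E\big[(1+\psi_1)\mathbf 1\{|Y|,|Y'|\le3\sigma\}\big]\le C\sigma^2(1+L^{-\alpha/2}\psi_0)$;*

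*(c) $\mathbb P(|Y|,|Y'|\le\sigma)\le p^2\big(1+CL^{-\alpha/2}(1+\psi_0)\big)$.*

*Proof.* Let $\Delta=|u-u'|$. By (P4), $Y-Y'$ is a centered normal variable with standard deviation $s\ge c\min\{1,L\Delta\}$. Since $a<1$, we have $\mathbb E\psi_1=C(\sigma/s)^a$. This gives (a).

The sum $Y+Y'$ is independent of $Y-Y'$ and has variance at least 2. On the event in (b), both are at most $6\sigma$ in absolute value, and $1\le6\psi_1$. So the left side of (b) is at most

$$C\sigma\,\mathbb E\big[\psi_1\mathbf 1\{|Y-Y'|\le6\sigma\}\big]\le C\sigma\min\{\sigma/s,(\sigma/s)^a\}.$$

This is at most $C\sigma^2$ if $L\Delta\ge1$. Otherwise it is at most $C\sigma L^{-a}\psi_0=C\sigma^2L^{-\alpha/2}\psi_0$.

For (c), divide the left side by $p^2$. Bounding the joint density by its maximum and using (P4), the ratio is at most $e^{\sigma^2}(1+C/(L\Delta))$. It is also at most $1/p\le2/\sigma$. Hence it is at most

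$$e^{\sigma^2}+C(L\Delta)^{-a}\sigma^{a-1}=e^{\sigma^2}+CL^{-\alpha/2}\psi_0.$$

Finally, $e^{\sigma^2}-1\le CL^{-\alpha/2}$. ∎

The next lemma shows that very good points exist.

**Lemma E.2.** *We have $\mathbb Eg^*\ge\sigma(1-CL^{-\alpha/2})$.*

*Proof.* Reveal the nodes of chain 1 in order, and then those of chain 2. We maintain a compact set $S$, initially $[0,1]$, and write $|S|$ for its Lebesgue measure. At a scored node, let $S'=\{x\in S:|y_{i,t}(x)|\le\sigma\}$. If $|S'|\ge p|S|/2$, call the node *won* and replace $S$ by $S'$. Otherwise leave $S$ unchanged.

Fix a chain $i$. Let $E_t$ be the average of $\psi(y_{i,t}(x)-y_{i,t}(x'))$ over $(x,x')\in S\times S$, just after node $t$ is processed. At the start of either chain, $|S|\ge(\sigma/4)^T$. Therefore $E_0\le C(\sigma/|S|)^a\le C(4/\sigma)^{aT}$. Applying Lemma E.1(a) $T$ times gives

$$\mathbb EE_T\le C+C\,(CL^{-a}\sigma^{-a})^T=C+C\,(CL^{-a\alpha})^T\le C.$$

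Let $t>T$. Whether or not the node is won, $E_t$ is bounded by the average over the old set $S\times S$ of

$$\psi\big(y_{i,t}(x)-y_{i,t}(x')\big)\Big(1+\frac4{p^2}\mathbf 1\{x,x'\in S'\}\Big).$$

Parts (a) and (b) of Lemma E.1 give $\mathbb EE_t\le C+CL^{-\alpha/2}\mathbb EE_{t-1}$. For large $L$, it follows that $\mathbb EE_t\le C$ for all $t\ge T$.

Given the past, $|S'|/|S|$ has mean $p$. By part (c), its variance is at most $Cp^2L^{-\alpha/2}(1+E_{t-1})$. By Chebyshev's inequality, each scored node is won with probability at least $1-CL^{-\alpha/2}$. At any point of the final set $S$, we have $\phi=\sigma$ at every node that was won. ∎

The following bound allows us to discretize the decision.

**Lemma E.3.** *With probability at least $1-CL^{-\alpha/2}\log L$, all maps $x\mapsto y_{i,t}(x)$ are $L^{(2+\alpha)T}$-Lipschitz on $[0,1]$.*

*Proof.* Fix a chain and drop its index. Apply Lemma B.1 to $u\mapsto f_t(u/L)$, which has inverse length scale 1. Since $\log(1+L|u|)\le\log(2L)+|u|/2$, both $|f_t(u)|$ and $|f_t'(u)|/L$ are at most $W_t+\log(2L)+|u|/2$, where $\mathbb EW_t\le C$.

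Define $\rho_0=1$ and $\rho_t=W_t+\log(2L)+\rho_{t-1}/2\ge1$. By induction, $|y_t|\le\rho_t$ and $|y_t'|\le L^t\rho_1\cdots\rho_t$. Also $\mathbb E\rho_t\le C\log L$. By Markov's inequality, the average of $\rho_1,\dots,\rho_{2T}$ exceeds $L^{\alpha/2}$ with probability at most $CL^{-\alpha/2}\log L$. When it does not, their product is at most $L^{\alpha T}$, by the arithmetic–geometric mean inequality. ∎

*Proof of Theorem 3.* Divide $[0,1]$ into cells of length $h=1/\lceil L^{30\alpha T}\rceil$. Then $h^\nu\ge cL^{-T/2}$. In each cell, fix a $\sigma L^{-(2+\alpha)T}$-net with at most $C_LhL^{(2+\alpha)T}$ points. Let $H_j$ be the event that some net point of cell $j$ has $|y_{i,t}|\le3\sigma$ at $2(1-\alpha)T$ or more scored nodes. On the event of Lemma E.3, if $g(x)\ge(1-\alpha)\sigma$ for some $x$ in cell $j$, then $H_j$ occurs.

*Revealment.* Let $I_j$ be the open interval of length $3h$ with the same center as cell $j$. Rescale a fixed smooth bump to obtain a function that is supported in $I_j$ and equals 1 on the cell. By (P2), its Cameron–Martin norm is at most $C_Lh^{-\nu}$. Normalizing it gives a function $e_j$ of norm 1 with $e_j\ge h^\nu/C_L$ on the cell.

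Using (P3), write $f_{i,1}=\xi_ie_j+f_{i,1}^\perp$ for $i=1,2$. Let $\mathcal G_j$ be generated by $f_{1,1}^\perp$, $f_{2,1}^\perp$, all other node functions, and the randomness of the policy. Let $A_j$ be the event that one of the first $n$ evaluations lies in $I_j$. Observations outside $I_j$ do not depend on $(\xi_1,\xi_2)$, so $A_j\in\mathcal G_j$. Moreover, $\sum_j\mathbf 1_{A_j}\le3n$.

Let $H_j'$ be the event $H_j$ for the network in which $\xi_1$ and $\xi_2$ are resampled independently. Then $\mathbb E[\mathbb P(H_j\mid\mathcal G_j)^2]=\mathbb P(H_j\cap H_j')$. By the Cauchy–Schwarz inequality,

$$\sum_j\mathbb P(A_j\cap H_j)=\mathbb E\sum_j\mathbf 1_{A_j}\mathbb P(H_j\mid\mathcal G_j)\le\Big(3n\sum_j\mathbb P(H_j\cap H_j')\Big)^{1/2}.\tag{1}$$

*Pairs of trajectories.* Fix net points $x$ and $x'$ of cell $j$, possibly equal. Let $y_{i,t}$ be the outputs at $x$ in the original network, and let $\tilde y_{i,t}$ be the outputs at $x'$ in the resampled one. The difference $y_{i,1}-\tilde y_{i,1}$ is centered normal with standard deviation at least $h^\nu/C_L$. Hence $\mathbb E\psi(y_{i,1}-\tilde y_{i,1})\le C_LL^{aT/2}$. The two networks share all later nodes, so Lemma E.1(a) gives

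$$\mathbb E\psi(y_{i,T}-\tilde y_{i,T})\le C+(CL^{-a})^{T-1}C_LL^{aT/2}\le C_L.$$

Now fix a set of $q$ scored nodes. Follow the expectation of $1+\psi(y_{i,t}-\tilde y_{i,t})$ along each chain, restricted to the event that both outputs lie in $[-3\sigma,3\sigma]$ at every node of the set so far. By Lemma E.1(b), a node in the set multiplies this expectation by at most $C\sigma^2$. By Lemma E.1(a), any other node multiplies it by at most $C$. The two chains are independent. So both outputs lie in $[-3\sigma,3\sigma]$ at all $q$ nodes with probability at most $C_LC^T\sigma^{2q}$.

If $x$ witnesses $H_j$ and $x'$ witnesses $H_j'$, this happens for some set with $q\ge2(1-2\alpha)T$. There are at most $4^T$ sets, and $\sigma^{4(1-2\alpha)T}\le L^{(-4+12\alpha)T}$. Summing over sets, pairs of net points, and cells yields

$$\sum_j\mathbb P(H_j\cap H_j')\le C_LC^T\,h^{-1}\big(hL^{(2+\alpha)T}\big)^2L^{(-4+12\alpha)T}\le C_LC^TL^{-16\alpha T}\le C_LL^{-15\alpha T}.$$

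*Conclusion.* Let $n\le L^{T/(5\nu)}=L^{12\alpha T}$. By (1) and Lemma E.3,

$$\mathbb P\big(g_n^*\ge(1-\alpha)\sigma\big)\le CL^{-\alpha/2}\log L+C_LL^{-3\alpha T/2}.$$

Since $g\le\sigma$, Lemma E.2 now gives

$$r_n\ge\sigma\big(\alpha-CL^{-\alpha/2}\log L-C_LL^{-3\alpha T/2}\big).$$

Taking first $L$ and then $T$ large, this is at least $\epsilon_0=\alpha\sigma/2$. ∎

## F Proof of Proposition 2

Let $y_1=f_1(x_1)$, and let $y_k=f_k(x_k,y_{k-1})$ for $k\ge2$. Put $\phi(y)=\max\{-1,\min\{1,y\}\}$. Let $Y$ and $Y'$ be jointly normal, each standard, with correlation $\kappa_\nu(L)<1$. Then $\mu=\mathbb E\max\{\phi(Y),\phi(Y')\}$ is positive. Take

$$\ell=\Big(\frac1K\sum_{k=1}^K\phi(y_k)-\frac\mu2\Big)^+.$$

Choose each $x_k\in\{0,1\}$ in turn to maximize $\phi(y_k)$. Since $f_k$ is stationary and independent of the earlier nodes, each term then has mean $\mu$. Hence $\mathbb Eg^*\ge\mu/2$.

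For a fixed $x$, on the other hand, the $y_k$ are independent standard normals. Hoeffding's inequality gives $\mathbb P(g(x)>0)\le e^{-K\mu^2/8}$. Condition on the randomness of a policy that observes only $g$. Until it sees a nonzero value, the policy follows a fixed sequence of points. A union bound over the first $n$ of them gives $\mathbb Eg_n^*\le\mathbb P(g_n^*>0)\le ne^{-K\mu^2/8}$. ∎
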